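# Finding the Whole Reliable Level Set with Quasi-Polynomially Many Tests under Input Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine rarely receives exactly the input that its operator sets. A setting is therefore called reliable if the output stays below a threshold with sufficiently high probability. We study how the number of tests needed to classify *every* setting in $[-1,1]^d$ grows with $d$. The output has a Gaussian process prior, and the inputs suffer Gaussian perturbations that cannot be controlled even during testing.

We prove that $d^{O(\log d)}$ tests suffice for every isotropic kernel, whatever its smoothness and length scale, and that this order is necessary. A quasi-polynomial bound also holds for every stationary kernel that is even in each coordinate. The worst case is $\exp(d^{1/2+o(1)})$ over all stationary kernels and $\exp(d^{1+o(1)})$ over all kernels. The upper bounds come from one design without tuning parameters, which applies uncertainty sampling to the *squared* kernel averaged over the input noise.

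## 1 Introduction

Before a machine is put into service, its manufacturer must find out which settings are safe. Tests are expensive, and the input that reaches the machine fluctuates around the nominal setting. Iwazaki, Inatsu and Takeuchi (2019) formalized this task as *Input Uncertain Reliable Level Set Estimation (IU-rLSE)*. The output $f$ has a Gaussian process (GP) prior, and the reliability of a setting is the probability that $f$ is at most $h$ at the perturbed input. All settings must be classified by whether their reliability exceeds $\alpha$. For finitely many settings, and under regularity conditions, those authors proved that their algorithm is accurate and stops almost surely. They gave no bound on the number of tests.

A machine with $d$ adjustable inputs has exponentially many settings whose input distributions barely overlap. Testing them separately takes exponentially many tests. Learning $f$ can take arbitrarily many, even for $d=1$, because its values become independent as the length scale shrinks.

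We show that the reliable set can be found at a far smaller cost, which is governed by the symmetry of the kernel. Let $n^*$ be the smallest budget that suffices for every kernel in a class, with all parameters other than $d$ fixed. We prove the following bounds on $\log n^*$.

| Class of kernels | Lower bound | Upper bound |
|---|---|---|
| Isotropic | $c\log^2 d$ | $C\log^2 d$ |
| Stationary and even in each coordinate | $c\log^2 d$ | $C\log^3 d$ |
| Stationary | $c\sqrt{d\log d}$ | $C\sqrt d\,\log^2 d$ |
| Arbitrary | $c\,d$ | $C\,d\log d$ |

The second class contains the Gaussian, Matérn and rational quadratic kernels with one length scale per coordinate, and their normalized sums and products.

**Related Work.** GP methods for ordinary level set estimation go back to Bryan et al. (2006) and Gotovos et al. (2013). Bachoc et al. (2021) determine the complexity of that problem under smoothness assumptions, and Ngo et al. (2026) give an algorithm for high dimensions.

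The closest quantitative results on reliability are those of Iwazaki et al. (2020), Inatsu et al. (2021) and Inatsu (2025), who treat separate design and environmental variables. Their bounds become informative when the maximum information gain of the kernel of $f$ is small compared with the budget. They therefore give no bound that is uniform over any class in the table. For finitely many settings, the termination bound of Iwazaki et al. (2020) is also at least quadratic in their number. Oliveira et al. (2019) average the kernel itself over the input noise, which is suited to the expected output.

Several of our tools come from elsewhere. Squared kernels represent Hilbert–Schmidt distances between covariance operators in Gauthier and Suykens (2018) and Bach (2023). Our analysis of greedy sampling follows Srinivas et al. (2010) and Vakili et al. (2021). Taylor features appear in Cotter et al. (2011), and degree barriers for kernel regression in Ghorbani et al. (2021). Determinant bounds for occupation measures (Berman, 1973) and Hermite expansions of excursion volumes (Ivanov and Leonenko, 1989) are classical.

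**Contribution.**

- We identify the complexity measure for estimating reliabilities: the approximate dimension of the averaged squared kernel. For $h\ne0$, it bounds the number of tests from both sides for each kernel and input model.
- We prove the upper bounds in the table for the original accuracy criterion of IU-rLSE, simultaneously over a continuum of settings. No margin condition is assumed. We prove the required one for all stationary GPs.
- We prove the lower bounds, even for adaptive procedures that control the input exactly and observe $f$ without noise.

## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be a compact set of settings. A test at $x\in\mathcal X$ draws an input $s=S(x)$ from a known distribution $g_x$. It returns $s$ and $y=f(s)+\varrho$, where $\varrho\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. All draws are independent, and $x\mapsto g_x$ is continuous in total variation. The reliability and the reliable set are
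$$p_x=\int \mathbf 1[f(s)\le h]\,g_x(ds),\qquad \mathcal H=\{x\in\mathcal X: p_x>\alpha\}.$$

For an estimate $\hat{\mathcal H}$, the loss of Iwazaki et al. (2019) is
$$e_\alpha(x)=\begin{cases}(\alpha-p_x)_+ & x\in\hat{\mathcal H},\\ (p_x-\alpha)_+ & x\notin\hat{\mathcal H}.\end{cases}$$
The goal is $\mathbb P(\sup_{x\in\mathcal X}e_\alpha(x)\le\epsilon)\ge1-\delta$. Probabilities include the prior on $f$. From now on, $c$ and $C$ denote positive universal constants, and $\Phi,\phi$ are the standard normal distribution function and density.

### 2.1 Gaussian Process

We assume that $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$ has continuous paths, and that $k$ is known and satisfies $k(s,s)=1$. The posterior mean, covariance and variance after $n$ tests are $\mu_n$, $k_n$ and $\sigma_n^2$. We write $\varphi(s)=k(s,\cdot)$, a unit vector in the reproducing kernel Hilbert space $\mathbb H$.

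The kernel is *stationary* if
$$k(s,s')=\int e^{i\omega\cdot(s-s')}\Lambda(d\omega)$$
for a symmetric probability measure $\Lambda$. It is *axis-symmetric* if it is also even in each coordinate of $s-s'$, so that $\Lambda$ is invariant under coordinate sign changes. It is *isotropic* if it depends only on $|s-s'|$.

For lower bounds we consider *ideal procedures*. These choose points $s_1,\dots,s_n\in\mathbb R^d$ adaptively, possibly at random, and observe each $f(s_t)$ exactly. An ideal procedure can simulate any procedure that makes $n$ tests.

## 3 Proposed Method

Components of $f$ that decorrelate within the range of the input noise average out in $p_x$, and need not be learned. However, a fast oscillation with a slowly varying amplitude does affect $p_x$, although it hardly affects the expected output. Squaring the kernel makes such amplitudes visible.

### 3.1 Estimation of $\mathcal H$

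As in Iwazaki et al. (2019), we estimate $p_x$ by its posterior mean, and we set
$$\mu_n^{(p)}(x)=\int\Phi\Big(\frac{h-\mu_n(s)}{\sigma_n(s)}\Big)g_x(ds),\qquad \hat{\mathcal H}=\{x:\mu_n^{(p)}(x)>\alpha\}.\tag{1}$$
The error is controlled by two quantities:
$$\lambda_n(x)=\Big(\iint k_n(s,s')^2\,g_x(ds)\,g_x(ds')\Big)^{1/2},\qquad B_\tau(x)=g_x\{s:|f(s)-h|\le\tau\}.$$
The first can be small even when the posterior variance is close to one almost everywhere.

**Lemma 3.1.** *Fix $x$ and $\tau,\beta>0$. Given the data, with probability at least $1-2e^{-\beta}$,*
$$|p_x-\mu_n^{(p)}(x)|\le B_\tau(x)+\sqrt{2\beta\lambda_n(x)}\,/\tau .$$

### 3.2 Acquisition function

Define
$$T_x=\int\varphi(s)\otimes\varphi(s)\,g_x(ds),\qquad \kappa(x,x')=\langle T_x,T_{x'}\rangle_{\rm HS}=\iint k(s,s')^2\,g_x(ds)\,g_{x'}(ds').$$
Let $\mathbf K_t=(\kappa(x_i,x_j))_{i,j\le t}$ and $\boldsymbol\kappa_t(x)=(\kappa(x_j,x))_{j\le t}$. The acquisition function is
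$$a_t(x)=\kappa(x,x)-\boldsymbol\kappa_t(x)^\top(\mathbf K_t+I)^{-1}\boldsymbol\kappa_t(x)=\min_{w\in\mathbb R^t}\Big\{\Big\|T_x-\sum_j w_jT_{x_j}\Big\|_{\rm HS}^2+|w|^2\Big\}.\tag{2}$$

> **Algorithm 1.** For $t=1,\dots,n$, make one test at a maximizer $x_t$ of $a_{t-1}$ on $\mathcal X$, breaking ties by a fixed rule. Return (1).

The settings $x_t$ do not depend on the observations, so the tests can run in parallel.

Let $N(\eta)$ be the smallest dimension of a linear space of Hilbert–Schmidt operators that is within Hilbert–Schmidt distance $\eta$ of every $T_x$, $x\in\mathcal X$. Consider budgets with
$$n/\log(1+n)\ \ge\ N(\eta)/\eta^2.\tag{3}$$

**Lemma 3.2.** *Algorithm 1 has the following properties.*

1. *For each $x$ and $\beta>0$, with probability at least $1-e^{-\beta}$, we have $\lambda_n(x)\le(1+\sigma^2+\sqrt\beta)\sqrt{a_n(x)}$.*
2. *If (3) holds, then $\max_x a_n(x)\le4\eta^2$.*

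Both lemmas are proved in Appendix A. Together they show that under (3), for each $x$, $\tau>0$ and $\beta\ge1$,
$$\mathbb P\Big(|p_x-\mu_n^{(p)}(x)|>B_\tau(x)+\frac{3\beta\sqrt{(1+\sigma^2)\eta}}{\tau}\Big)\le3e^{-\beta}.\tag{4}$$

## 4 Theoretical Result

The first theorem applies to each kernel and each input model. It shows that $N$ determines the cost of estimating the reliabilities, up to polynomial changes in the accuracy and the budget.

**Theorem 4.1.** *Let $\eta\in(0,1)$.*

1. *If (3) holds, Algorithm 1 satisfies $\sup_x\mathbb E|p_x-\mu_n^{(p)}(x)|\le6((1+\sigma^2)\eta)^{1/4}$.*
2. *Let $h\ne0$. If an ideal procedure with $n$ evaluations returns estimates $\hat p_x\in[0,1]$ with $\sup_x\mathbb E|p_x-\hat p_x|\le\eta^2$, then*
$$N\Big(\frac{3\eta}{|h|\phi(h)}\Big)\le\frac{2n^2}{\eta^2}.$$

See Appendix B for the proof.

The main theorem controls all settings simultaneously. We assume
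$$\mathcal X\subset[-1,1]^d,\qquad S(x)=x+\rho Z+W,\qquad 0<\rho\le1,\tag{5}$$
where $Z\sim\mathcal N(0,I_d)$ and $W$ is independent of $Z$, with any known law that does not depend on $x$. This covers every Gaussian perturbation with covariance at least $\rho^2I$.

**Theorem 4.2.** *Assume (5), and let $\epsilon,\delta\in(0,1)$. Put*
$$\Gamma=\begin{cases}\rho^{-2}\log(2d)&\text{if $k$ is isotropic,}\\ \rho^{-2}\log^2(2d)&\text{if $k$ is axis-symmetric,}\\ \rho^{-1}\sqrt d\,\log(2d)&\text{if $k$ is stationary.}\end{cases}$$
*If*
$$n\ge\Big(\frac{2d(1+\sigma^2)}{\rho\epsilon\delta}\Big)^{C\Gamma},$$
*then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\sup_{x\in\mathcal X}|p_x-\mu_n^{(p)}(x)|\le\epsilon,$$
*and hence $\sup_{x\in\mathcal X}e_\alpha(x)\le\epsilon$ for every $\alpha$. For an arbitrary kernel, the same holds with $\Gamma=d$ if the tests are restricted to a suitable finite net of $\mathcal X$.*

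The proof is in Appendix C. Its main difficulty is that $f$ might be nearly equal to $h$ throughout a large part of one of exponentially many input distributions. Lemma C.3 excludes this for every stationary prior. It plays the role of condition (A2), which Iwazaki et al. (2019) assume.

**Theorem 4.3.** *Let $\mathcal X=[-1,1]^d$ and $S(x)=x+\rho Z$. Fix $\rho\in(0,1]$, $h\in\mathbb R$, $\alpha\in(0,1)$ and $0<\epsilon<\min(\alpha,1-\alpha)$. For all sufficiently large $d$, in each case below there is a kernel for which every ideal procedure with $n$ evaluations has $\mathbb P(\sup_xe_\alpha(x)>\epsilon)\ge1/2$.*

1. *The kernel is an isotropic Gaussian kernel, and $\log n\le\log^2d/(20\rho^2)$.*
2. *The kernel is stationary, and $\log n\le\sqrt{d\log d}/(30\rho)$.*
3. *The kernel is unrestricted, and $\log n\le d/200$.*

Appendix D contains the proof. For isotropic kernels the two theorems give $\log n^*\asymp\rho^{-2}\log^2d$ as $d\to\infty$, with universal constants.

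## 5 Conclusion

For the stationary kernels in common use, the whole reliable set can be found with quasi-polynomially many tests, however rough $f$ is. In the worst case over isotropic kernels, adaptivity, exact control of the inputs and noiseless outputs together improve $\log n^*$ by at most a constant factor.

These results count tests under a correctly specified prior. We have not bounded the cost of maximizing (2), optimized the dependence on $\epsilon$ and $\delta$, or run experiments. Logarithmic gaps in $\log n^*$ remain in the last three rows of the table.

## References

- Bach, F. (2023). Information theory with kernel methods. *IEEE Trans. Inf. Theory* 69.
- Bachoc, F., Cesari, T., and Gerchinovitz, S. (2021). The sample complexity of level set approximation. *AISTATS*.
- Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23.
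- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Bryan, B., et al. (2006). Active learning for identifying function threshold boundaries. *NIPS*.
- Cotter, A., Keshet, J., and Srebro, N. (2011). Explicit approximations of the Gaussian kernel. arXiv:1109.4603.
- Gauthier, B. and Suykens, J. (2018). Optimal quadrature-sparsification for integral operator approximation. *SIAM J. Sci. Comput.* 40.
- Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- Gotovos, A., Casati, N., Hitz, G., and Krause, A. (2013). Active learning for level set estimation. *IJCAI*.
- Inatsu, Y. (2025). Bayesian optimization of robustness measures under input uncertainty: A randomized Gaussian process upper confidence bound approach. arXiv:2504.03172.
- Inatsu, Y., Iwazaki, S., and Takeuchi, I. (2021). Active learning for distributionally robust level-set estimation. arXiv:2102.04000.
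- Ivanov, A. V. and Leonenko, N. N. (1989). *Statistical Analysis of Random Fields*. Kluwer.
- Iwazaki, S., Inatsu, Y., and Takeuchi, I. (2019). Bayesian experimental design for finding reliable level set under input uncertainty. arXiv:1910.12043.
- Iwazaki, S., Inatsu, Y., and Takeuchi, I. (2020). Bayesian quadrature optimization for probability threshold robustness measure. arXiv:2006.11986.
- Ngo, G., Phan Trong, D., Nguyen, D., and Gupta, S. (2026). High-dimensional level set estimation with trust regions and double acquisition functions. arXiv:2602.12391.
- Oliveira, R., Ott, L., and Ramos, F. (2019). Bayesian optimisation under uncertain inputs. *AISTATS*.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.
- Vakili, S., Khezeli, K., and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.

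## Appendix A. Derivation of Proposed Method

We use three standard inequalities (Boucheron et al., 2013).

**(G) Gaussian concentration.** Let $U$ be a Gaussian element of a separable Hilbert space with covariance operator $Q$, and let $\Psi$ be 1-Lipschitz. With probability at least $1-e^{-\beta}$,
$$\Psi(U)\le\mathbb E\Psi(U)+\sqrt{2\beta\|Q\|_{\rm op}}.$$
For centered $U$, this gives $\|U\|\le\sqrt{\operatorname{tr}Q}+\sqrt{2\beta\|Q\|_{\rm op}}$.

**(M) McDiarmid's inequality.** Suppose a function of independent variables changes by at most $c_j$ when its $j$th argument changes. It exceeds its mean by more than $u$ with probability at most $\exp(-2u^2/\sum_jc_j^2)$.

**(S) Sudakov minoration with concentration.** Suppose $J\ge2$ centered jointly Gaussian variables have variances at most $\nu^2$ and pairwise $L^2$ distances at least $\nu/2$. Their maximum exceeds $c\nu\sqrt{\log J}$ with probability at least $1-J^{-c}$.

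### A.1 Details of the estimation of $\mathcal H$

*Proof of Lemma 3.1.* Choose $1/\tau$-Lipschitz ramp functions $\psi_\pm$ with
$$\psi_-(u)\le\mathbf 1[u\le h]\le\psi_+(u),\qquad \psi_+(u)-\psi_-(u)\le\mathbf 1[|u-h|\le\tau].$$
The variables $p^\pm=\int\psi_\pm(f)\,dg_x$ are $1/\tau$-Lipschitz functions of $f\in L^2(g_x)$. They satisfy $p^-\le p_x\le p^+$ and $p^+-p^-\le B_\tau(x)$.

Under the posterior, the covariance operator of $f$ on $L^2(g_x)$ has Hilbert–Schmidt norm $\lambda_n(x)$, which bounds its operator norm. Put $u=\sqrt{2\beta\lambda_n(x)}/\tau$ and write $\mathbb E_n$ for posterior expectation. By (G), with probability at least $1-2e^{-\beta}$,
$$p^--u\le\mathbb E_np^-\le\mu_n^{(p)}(x)\le\mathbb E_np^+\le p^++u .$$
The claim follows. ∎

### A.2 Details of the acquisition function

*Proof of Lemma 3.2.* (1) Let $w$ attain the minimum in (2) at $t=n$. This vector is deterministic, and $|w|^2\le a_n(x)$. Put
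$$\hat T=\sum_jw_j\,\varphi(s_j)\otimes\varphi(s_j).$$
The operators $\varphi(s_j)\otimes\varphi(s_j)$ are independent, have means $T_{x_j}$ and have Hilbert–Schmidt norm one. Hence
$$\mathbb E\|T_x-\hat T\|_{\rm HS}^2\le\Big\|T_x-\sum_jw_jT_{x_j}\Big\|_{\rm HS}^2+|w|^2=a_n(x).$$
Changing $s_j$ moves $\hat T$ by at most $\sqrt2|w_j|$. By (M), with probability at least $1-e^{-\beta}$,
$$\|T_x-\hat T\|_{\rm HS}\le(1+\sqrt\beta)\sqrt{a_n(x)}.$$

Let $F:\mathbb R^n\to\mathbb H$ have columns $\varphi(s_j)$, and let $\Sigma=(I+\sigma^{-2}FF^*)^{-1}$. Then
$$k_n(s,s')=\langle\varphi(s),\Sigma\varphi(s')\rangle,\qquad\|\Sigma\|_{\rm op}\le1,\qquad\|\Sigma^{1/2}F\|_{\rm op}\le\sigma .$$
Since $\hat T=F\operatorname{diag}(w)F^*$, we obtain
$$\lambda_n(x)=\|\Sigma^{1/2}T_x\Sigma^{1/2}\|_{\rm HS}\le\|T_x-\hat T\|_{\rm HS}+\sigma^2|w|,$$
which proves the claim.

(2) For $t\le n$ we have $a_n(x)\le a_{t-1}(x_t)\le1$. The Schur complement formula therefore gives
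$$n\,a_n(x)\le2\sum_{t=1}^n\log(1+a_{t-1}(x_t))=2\log\det(I+\mathbf K_n).$$
Project the $T_{x_t}$ onto the space defining $N(\eta)$ and onto its orthogonal complement. This splits $\mathbf K_n=A+A'$ into positive semidefinite matrices with $\operatorname{rank}A\le N(\eta)$, $\operatorname{tr}A\le n$ and $\operatorname{tr}A'\le n\eta^2$. Thus
$$\log\det(I+\mathbf K_n)\le\log\det(I+A)+\operatorname{tr}A'\le N(\eta)\log(1+n)+n\eta^2\le2n\eta^2.\qquad∎$$

## Appendix B. Proof of Theorem 4.1

(1) Since $f(s)$ is standard normal, $\mathbb EB_\tau(x)\le\tau$. Integrating (4) over $\beta\ge1$ gives
$$\mathbb E|p_x-\mu_n^{(p)}(x)|\le\tau+7\sqrt{(1+\sigma^2)\eta}\,/\tau .$$
Minimizing over $\tau$ proves the claim.

(2) Write $f(s)=\xi(\varphi(s))$, where $\xi$ is an isonormal process on $\mathbb H$. The rule
$$\mathcal I(v\otimes v)=(\xi(v)^2-\|v\|^2)/\sqrt2$$
extends to a linear isometry from the symmetric Hilbert–Schmidt operators into $L^2(\mathbb P)$. We have
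$$\mathbb E[\mathcal I(A)\mid f(s)]=\langle\varphi(s),A\varphi(s)\rangle\frac{f(s)^2-1}{\sqrt2},\qquad\int_{-\infty}^h(u^2-1)\phi(u)\,du=-h\phi(h).$$
It follows that
$$\mathcal I^*p_x=-\frac{h\phi(h)}{\sqrt2}\,T_x.\tag{6}$$

Let $\mathcal F$ be generated by the procedure's random seed and observations, and let $\Pi$ be the projection onto the span of $\varphi(s_1),\dots,\varphi(s_n)$. Given $\mathcal F$, the process $\xi$ is Gaussian, with covariance $I-\Pi$ and a mean $\zeta$ in the range of $\Pi$. In the Gram–Schmidt basis, each new coordinate of $\zeta$ is standard normal given the past. Hence $\|\zeta\|^2$ is stochastically dominated by a $\chi_n^2$ variable.

Define
$$\mathcal JA=\mathbb E[\mathcal I(A)\mid\mathcal F]=\langle A,\zeta\otimes\zeta-\Pi\rangle_{\rm HS}/\sqrt2 .$$
Then
$$\|\mathcal J\|_{\rm HS}^2=\tfrac12\mathbb E\|\zeta\otimes\zeta-\Pi\|_{\rm HS}^2\le\tfrac12(\mathbb E\|\zeta\|^4+n)\le2n^2 .$$
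So $\mathcal J$ has at most $2n^2/\eta^2$ singular values above $\eta$. Consequently, $\mathcal J^*$ maps the unit ball to within $\eta$ of a fixed space $V$ with $\dim V\le2n^2/\eta^2$.

Each $\hat p_x$ is $\mathcal F$-measurable and has $L^2$ norm at most one, so $\mathcal I^*\hat p_x=\mathcal J^*\hat p_x$ is within $\eta$ of $V$. Also $\|p_x-\hat p_x\|_{L^2}^2\le\mathbb E|p_x-\hat p_x|\le\eta^2$. By (6), every $T_x$ is within $2\sqrt2\,\eta/(|h|\phi(h))$ of $V$. ∎

## Appendix C. Proof of Theorem 4.2

Under (5), the total variation distance between $g_x$ and $g_{x'}$ is at most $|x-x'|/\rho$. Therefore $p_x$, $\mu_n^{(p)}(x)$ and $B_\tau(x)$ are $1/\rho$-Lipschitz functions of $x\in\mathbb R^d$.

### C.1 Preparation of the proof

In this subsection $k$ is stationary and (5) holds. We first bound $N$.

**Lemma C.1.** *Let $\eta\in(0,1)$ and $\ell=\log(2/\eta^2)$. Then $N(\eta)\le(d+1)^q$ with $q=\lceil e^2\sqrt{d\ell}/\rho+\ell\rceil$. If $k$ is axis-symmetric, one may take $q=\lceil2e^2\ell/\rho^2\rceil$.*

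*Proof.* The kernel $k^2$ has spectral measure $\Lambda*\Lambda$. Thus $\kappa$ has spectral measure
$$\Lambda_2(d\omega)=|\mathbb Ee^{i\omega\cdot(\rho Z+W)}|^2(\Lambda*\Lambda)(d\omega)\le e^{-\rho^2|\omega|^2}(\Lambda*\Lambda)(d\omega).$$
The map $T_x\mapsto e^{i\omega\cdot x}$ extends to a linear isometry into $L^2(\Lambda_2)$, viewed as a real Hilbert space. It suffices to find an approximating space there, since it can be projected onto the range of the isometry.

Put $\Omega=\sqrt\ell/\rho$, and approximate $e^{i\omega\cdot x}$ by
$$\mathbf 1[|\omega|\le\Omega]\sum_{j<q}(i\omega\cdot x)^j/j!.$$
This is a polynomial of degree less than $q$ in $x$, so it lies in a fixed space of dimension at most $(d+1)^q$. Its squared error is at most
$$e^{-\ell}+\frac1{(q!)^2}\int_{|\omega|\le\Omega}(\omega\cdot x)^{2q}\,(\Lambda*\Lambda)(d\omega).$$
As $|x|\le\sqrt d$, the second term is at most $(e\Omega\sqrt d/q)^{2q}\le e^{-\ell}$ for the first choice of $q$.

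In the axis-symmetric case, $\Lambda*\Lambda$ is invariant under coordinate sign changes. Even moments of a random sign are at most those of a standard normal variable, and $|x_i|\le1$. Averaging over signs therefore bounds the integral by $(2q-1)!!\,\Omega^{2q}\le2^qq!\,\Omega^{2q}$. For the second choice of $q$, the second term is then at most $(2e\Omega^2/q)^q\le e^{-\ell}$. Finally, $2e^{-\ell}=\eta^2$. ∎

For the next two proofs, rescale the inputs by $1/\rho$. The Gaussian part of the perturbation is then standard, and $\mathcal X$ lies in the ball of radius $R=\sqrt d/\rho\ge1$. For the rescaled spectral measure, define
$$v_j^2=\min_{\dim E\le j-1}\int\min\{1,\operatorname{dist}(\omega,E)^2\}\,\Lambda(d\omega),$$
where $E$ ranges over linear subspaces of $\mathbb R^d$. The minimum exists by compactness. We have $1\ge v_1\ge v_2\ge\cdots$, and $v_j=0$ for $j>d$.

**Lemma C.2.** *If $v_m>0$, then for every $x\in\mathbb R^d$ and $\tau>0$,*
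$$\mathbb EB_\tau(x)^m\le(26\sqrt m\,\tau/v_m)^{m/2}.$$

*Proof.* Draw $s_l=x+Z_l+W_l$ independently for $l\le m$, and let $\Delta=\det(k(s_l,s_{l'}))_{l,l'\le m}$. Bounding the Gaussian density of $(f(s_l))_{l\le m}$ by its maximum gives
$$\mathbb EB_\tau(x)^m\le\mathbb E\min\{1,\tau^m\Delta^{-1/2}\}\le\tau^{m/2}\,\mathbb E\Delta^{-1/4}.\tag{7}$$
Put $D_m=\det(e^{i\omega_j\cdot s_l})_{j,l\le m}$. The integral form of the Cauchy–Binet formula is
$$\Delta=\frac1{m!}\int|D_m|^2\,d\Lambda^{\otimes m}.$$

We now change measure so as to favor linearly independent frequencies. Define
$$r_j=\min\{1,\operatorname{dist}(\omega_j,\operatorname{span}(\omega_1,\dots,\omega_{j-1}))\},\qquad V_j=\int r_j^2\,\Lambda(d\omega_j)\ge v_m^2 .$$
Then $\Theta=\prod_j(r_j^2/V_j)\,\Lambda^{\otimes m}$ is a probability measure, and
$$\Delta\ge\frac{v_m^{2m}}{m!}\int|D_m|^2\prod_jr_j^{-2}\,d\Theta .$$
Jensen's inequality yields
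$$\Delta^{-1/4}\le m^{m/4}v_m^{-m/2}\int|D_m|^{-1/2}\prod_jr_j^{1/2}\,d\Theta.\tag{8}$$

Fix frequencies for which all $r_j>0$. We claim that
$$\mathbb E|D_m|^{-1/2}\le\prod_{j\le m}(8\pi/r_j)^{1/2}.\tag{9}$$
We argue by induction, with $D_0=1$. Write the component of $\omega_m$ orthogonal to the earlier frequencies as $bu$, with $|u|=1$ and $b\ge r_m$. The standard normal variable $G=u\cdot Z_m$ affects only the $(m,m)$ entry of the matrix. By induction, $D_{m-1}\ne0$ almost surely. Conditionally on everything except $G$, we therefore have
$$|D_m|=|D_{m-1}|\,|e^{ibG}-z|$$
for a fixed $z\in\mathbb C$.

The density of $bG$ modulo $2\pi$ is at most $(2\pi)^{-1}+(b\sqrt{2\pi})^{-1}\le1/r_m$. The points of the unit circle within distance $t$ of $z$ have total arc length at most $2\pi t$. Thus
$$\mathbb P(|e^{ibG}-z|\le t)\le2\pi t/r_m,$$
and integration gives $\mathbb E|e^{ibG}-z|^{-1/2}\le(8\pi/r_m)^{1/2}$. This proves (9). Combining (7)–(9) with $8\pi<26$ finishes the proof. ∎

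**Lemma C.3.** *Let $\epsilon,\delta\in(0,1)$ and $P=100d/(\rho\epsilon\delta)$. Put $\tau_*=P^{-22\log_2(2d)}$, or $\tau_*=P^{-22}$ if $k$ is isotropic. Then*
$$\mathbb P\Big(\sup_{x\in\mathcal X}B_{\tau_*}(x)>\epsilon\Big)\le\delta .$$

*Proof.* **Step 1: choice of a scale.** We find $\tau\in[\tau_*,P^{-9}]$ and an integer $0\le M\le d$ such that:

- (a) $v_{M+1}\le\tau P^{-3}$;
- (b) either $M=0$, or $v_m\ge\tau P^9$ for some integer $m$ with $M/2\le m\le d$.

Let $j\ge0$ be the least integer with $v_{2^j}\le P^{-12(j+1)}$. Then $j\le\log_2(2d)$. Take $\tau=P^{-12j-9}$ and $M=\min(2^j-1,d)$, so that (a) holds. If $j\ge1$, minimality gives (b) with $m=2^{j-1}$.

For isotropic $k$ we choose differently. Here $v_d^2=\int\min\{1,\omega_1^2\}\,d\Lambda$, where $\omega_1$ is the first coordinate, and so $v_1^2\le d\,v_d^2$. If $v_1\le P^{-12}$, take $M=0$ and $\tau=P^{-9}$. Otherwise $v_d\ge P^{-13}$, and we take $M=m=d$ and $\tau=P^{-22}$.

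Since $B_{\tau_*}\le B_\tau$, it suffices to bound $B_\tau$.

**Step 2: reduction to $M$ directions.** Let $E$ attain the minimum defining $v_{M+1}$, and let $\pi$ be the orthogonal projection onto $E$. Choose $\epsilon/8$-nets $\mathcal M$ of the ball of radius $R$ and $\mathcal M_E$ of its intersection with $E$. The volume bound allows $|\mathcal M|\le P^d$ and $|\mathcal M_E|\le P^M$.

For $x\in\mathcal M$, the process $U_x(s)=f(x+s)-f(\pi x+s)$ has pointwise variance
$$\int|e^{i\omega\cdot(x-\pi x)}-1|^2\,\Lambda(d\omega)\le4R^2v_{M+1}^2 .$$
Apply (G) in $L^2(g_0)$ with $\beta=(d+1)\log P$. With probability at least $1-1/P$, every $x\in\mathcal M$ satisfies
$$\|U_x\|\le2Rv_{M+1}(1+\sqrt{2\beta})\le P^2v_{M+1}\le\tau/P .$$
On this event, Chebyshev's inequality gives $B_\tau(x)\le B_{2\tau}(\pi x)+P^{-2}$ for all $x\in\mathcal M$. Using the Lipschitz property for both nets, we obtain
$$\sup_{|x|\le R}B_\tau(x)\le\max_{x\in\mathcal M_E}B_{2\tau}(x)+\epsilon/2 .$$

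**Step 3: union bound.** If $M=0$, Markov's inequality shows that the last maximum exceeds $\epsilon/2$ with probability at most $4\tau/\epsilon\le1/P$. Otherwise, Lemma C.2 and (b) bound this probability by
$$P^{2m}(2/\epsilon)^m(52\sqrt m\,P^{-9})^{m/2}\le P^{2m}P^mP^{-4m}\le1/P .$$
The total failure probability is at most $2/P\le\delta$. ∎

### C.2 Proof of Theorem 4.2

We return to the original coordinates. Put
$$P=\frac{800d}{\rho\epsilon\delta},\qquad L=\log\frac{2d(1+\sigma^2)}{\rho\epsilon\delta}.$$
Let $\mathcal M\subset\mathcal X$ be a $\rho\epsilon/8$-net with $|\mathcal M|\le P^d$. For stationary $k$, let $\tau$ be the value given by Lemma C.3 for $(\epsilon/4,\delta/2)$. Then
$$\mathbb P\Big(\max_{x\in\mathcal M}B_\tau(x)>\epsilon/4\Big)\le\delta/2.\tag{10}$$

Set
$$\beta=\log(6P^d/\delta),\qquad\eta=\frac1{1+\sigma^2}\Big(\frac{\epsilon\tau}{12\beta}\Big)^2 .$$
Suppose that (3) holds. By (4), (10) and a union bound, with probability at least $1-\delta$ we have $|p_x-\mu_n^{(p)}(x)|\le\epsilon/2$ on $\mathcal M$. The Lipschitz property extends this to an error of at most $3\epsilon/4$ on $\mathcal X$.

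Since $\log(1+n)\le\sqrt n$, condition (3) holds once $n\ge N(\eta)^2/\eta^4$. By Lemma C.1, it suffices that
$$\log n\ge2q\log(d+1)+2\ell,\qquad \ell=\log(2/\eta^2).$$
For isotropic kernels $\ell\le CL$, and for all stationary kernels $\ell\le CL\log(2d)$. Substituting the two values of $q$, and using $\log(2d)\le L$ and $\log(2d)\le C\sqrt d$, bounds the right side by $C\Gamma L$ in each of the three cases.

For an arbitrary kernel, restrict the tests to $\mathcal M$, for which $N(\eta)\le P^d$. Markov's inequality and a union bound give (10) with $\tau=P^{-d-1}$. The same argument then works whenever $\log n\ge CdL$. ∎

## Appendix D. Proof of Theorem 4.3

### D.1 Preparation of the proof

**Lemma D.1.** *Consider the settings $\{-1,1\}^m$, with perturbations $\mathcal N(0,r^2I_m)$ and $0<r\le1$. Let*
$$k(s,s')=e^{-\theta|s-s'|^2/2},\qquad\theta=\frac{\log m}{2r^2m},$$
*and suppose that $\theta\le1/2$. If $m\ge m_0(h,\alpha,\epsilon)$, then every ideal procedure with $n\le\theta^{-\theta m/8}$ has $\mathbb P(\max_xe_\alpha(x)>\epsilon)\ge1/2$.*

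*Proof.* All limits are as $m\to\infty$, uniformly in $r$. Put $a=\theta r^2=(\log m)/(2m)$, and note that $\theta m\ge\frac12\log m\to\infty$.

**Step 1: local means.** Let $u(x)=\int f\,dg_x=\xi(\bar\varphi_x)$, where $\bar\varphi_x=\int\varphi\,dg_x$. A Gaussian integral shows that, for vertices at Hamming distance $H$,
$$\operatorname{Cov}(u(x),u(x'))=\nu^2(1-2q)^H,\qquad\nu^2=(1+2a)^{-m/2},\qquad1-2q=e^{-2\theta/(1+2a)} .$$
We have $m^{-1/2}\le\nu^2\le1$, and $\theta/2\le q\le\theta$ for large $m$.

Under the uniform measure on the vertices, this covariance has eigenvalues $\nu^2q^j(1-q)^{m-j}$ with multiplicities $\binom mj$. Separating the indices $j\le qm/2$ from the others bounds the sum of the $n$ largest eigenvalues by
$$\nu^2\big[\mathbb P(\mathrm{Bin}(m,q)\le qm/2)+nq^{qm/2}\big]\le\nu^2\big[4/(qm)+\theta^{\theta m/8}\big]=o(\nu^2).$$
Let $\mathcal F$ and $\Pi$ be as in Appendix B. Since $\operatorname{rank}\Pi\le n$, this sum bounds the average of $\|\Pi\bar\varphi_x\|^2$ over the vertices, whatever the procedure does.

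**Step 2: an extreme mean with the wrong label.** Write $\bar u(x)=\mathbb E[u(x)\mid\mathcal F]$. Since $\mathbb E\bar u(x)^2\le1$, the average of $\bar u^2$ over the vertices is at most $10$ with probability at least $0.9$. On this $\mathcal F$-measurable event, for large $m$, at least $80\%$ of the vertices satisfy
$$|\bar u(x)|\le10,\qquad\|\Pi\bar\varphi_x\|\le\nu/10 .$$
At least half of these receive the same label. Suppose they belong to $\hat{\mathcal H}$.

A Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of the vertices. We can therefore select greedily at least $0.4e^{m/8}$ of these vertices, at mutual Hamming distance at least $m/4$. Their prior correlations are at most $e^{-qm/2}\le1/2$. Hence any two of them satisfy
$$\|(I-\Pi)(\bar\varphi_x-\bar\varphi_{x'})\|\ge\nu-\nu/5 .$$
Apply (S) to $u-\bar u$ conditionally on $\mathcal F$. With conditional probability $1-o(1)$, some vertex $x\in\hat{\mathcal H}$ has
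$$u(x)\ge c\nu\sqrt m-10,\qquad\text{where }\nu\sqrt m\ge m^{1/4}.\tag{11}$$
If the common label is the other one, the same argument gives a vertex $x\notin\hat{\mathcal H}$ with $u(x)\le10-c\nu\sqrt m$.

**Step 3: local fluctuations.** Under the prior, $f-u(x)$ is a centered Gaussian element of $L^2(g_x)$ whose covariance has trace at most one. Its covariance kernel is $k$ centered in both arguments, which is an orthogonal projection of $k-\nu^2$ in $L^2(g_x\otimes g_x)$. For independent $S,S'\sim g_x$, its squared Hilbert–Schmidt norm is therefore at most
$$\operatorname{Var}k(S,S')=(1+4a)^{-m/2}-(1+2a)^{-m}\le\nu^4(e^{2a^2m}-1)=o(\nu^4).$$
Use (G) with $\beta=m$ and a union bound over the $2^m$ vertices. With probability $1-o(1)$,
$$\max_x\|f-u(x)\|_{L^2(g_x)}\le1+o(\nu\sqrt m)=o(\nu\sqrt m).$$

By Chebyshev's inequality, the vertex in (11) then has $p_x=o(1)$. In the other case it has $p_x=1-o(1)$. So with probability at least $0.9-o(1)$, the loss is at least $\min(\alpha,1-\alpha)-o(1)>\epsilon$. ∎

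### D.2 Proof of Theorem 4.3

(1) Apply Lemma D.1 with $m=d$ and $r=\rho$. Then $\theta\to0$ and
$$\frac{\theta m}{8}\log\frac1\theta=(1+o(1))\frac{\log^2d}{16\rho^2}.$$

(2) Choose $m$ disjoint blocks of $b$ coordinates each, and let $A:\mathbb R^d\to\mathbb R^m$ return the block averages. Then $A[-1,1]^d=[-1,1]^m$ and $AS(x)\sim\mathcal N(Ax,\rho^2I_m/b)$. A prior of the form $f(s)=f_0(As)$ therefore contains the $m$-dimensional problem with $r^2=\rho^2/b$. It is stationary if $f_0$ is.

Take $m=\lceil\sqrt{d\log d}/\rho\rceil$ and $b=\lfloor d/m\rfloor$, and let $f_0$ have the kernel of Lemma D.1. Then
$$\theta=\frac{b\log m}{2\rho^2m}\to\frac14,$$
so $\frac{\theta m}8\log\frac1\theta\ge m/30$ for large $d$.

(3) Use the same reduction with $b=16$ and $m=\lfloor d/16\rfloor$, so that $r\le1/4$. Greedy selection gives vertices $z_1,\dots,z_J\in\{-1,1\}^m$, with $J\ge e^{m/8}$, at mutual Euclidean distance at least $\sqrt m$.

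Let $\psi_j:\mathbb R^m\to[0,1]$ be continuous, equal to one within distance $\sqrt m/3$ of $z_j$, and zero at distance $\sqrt m/2$ or more. At most one $\psi_j$ is nonzero at any point. With independent standard normal variables $\xi_0,\dots,\xi_J$, define the unit-variance GP
$$f_0=\sum_{j=1}^J\xi_j\psi_j+\xi_0\Big(1-\sum_{j=1}^J\psi_j^2\Big)^{1/2}.$$
The perturbation has norm at most $\sqrt m/3$ with probability $1-o(1)$. Hence $p_{z_j}=\mathbf 1[\xi_j\le h]+o(1)$, uniformly in $j$.

Each evaluation involves only $\xi_0$ and at most one other coefficient, and we may reveal both to the procedure. After $n\le e^{d/200}\le J/2$ evaluations, at least $J/2$ coefficients are still independent standard normal variables. Each of the corresponding settings receives the wrong label, conditionally independently, with probability at least $\Phi(-|h|)$. The loss therefore exceeds $\epsilon$ with probability tending to one. ∎
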